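\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\bi}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tod}{\stackrel{d}{\to}}
\newcommand{\topr}{\stackrel{P}{\to}}

\begin{document}

\title{A Short Proof of Wilks' Theorem for the Jackknife Empirical Likelihood Test of Diagonal Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sang and Dang test diagonal symmetry by splitting a random sample and comparing two $U$-statistics through jackknife empirical likelihood. Their main theorem gives a $\chi^2_1$ null limit when the first projections of the kernels have positive finite variance and the two parts grow proportionally. We give a short, self-contained proof. One explicit weight vector and the inequality $\log x\le x-1$ show that the log-likelihood ratio is close to a squared studentized difference, so neither the nuisance parameter nor the Lagrange multipliers have to be estimated. The proof uses the same variance condition, but only requires both parts to grow. Under these assumptions it also gives consistency against fixed alternatives.

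\vskip.2cm
\noindent{\bf Keywords:} Diagonal symmetry, Jackknife empirical likelihood, $U$-statistic, Weak duality, Wilks' theorem
\end{abstract}

\section{Introduction}

Among the notions of multivariate symmetry surveyed in \cite{Serfling2006}, one of the most basic is invariance under reflection through a known point. When that point is the origin, it is called diagonal symmetry. For a random vector $\bi X$ with distribution $F$ on $\mathbb R^d$, the hypothesis reads
\[
H_0:\ \bi X\stackrel{D}{=}-\bi X .
\]
The energy distance (\cite{Szekely2013}) turns $H_0$ into a single equation. If $\E\|\bi X\|<\infty$ and $\bi X'$ is an independent copy of $\bi X$, a theorem of Sz\'ekely and M\'ori (\cite{Szekely2001}) states that
\begin{equation}\label{SM}
H_0\ \text{holds}\quad\Longleftrightarrow\quad \E\|\bi X+\bi X'\|=\E\|\bi X-\bi X'\| ,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm.

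Empirical likelihood (EL, \cite{Owen1988,Owen1990}) calibrates tests of such equations by a chi-square law. Its jackknife version (JEL, \cite{Jing2009}) handles $U$-statistics by applying EL to their pseudo-values. Sang and Dang (\cite{Sang2019}) estimate the two expectations in (\ref{SM}) from disjoint parts of the sample and prove a Wilks theorem for the resulting JEL ratio. Their proof, the only one of that theorem known to us, studies three nonlinear equations in two multipliers and a nuisance parameter. It locates a root by a lemma from \cite{Liu2018}, linearizes the equations and inverts a $3\times3$ matrix. It then imports expansions of the multipliers and of the likelihood from \cite{Jing2009}, and computes the eigenvalues of a quadratic form.

We replace all of these steps by one deterministic inequality, Lemma \ref{lem:det}, which compares the log-likelihood ratio with a squared studentized difference. What remains is a second moment computation for the pseudo-values, Lemma \ref{lem:pv}. Both lemmas are proved in full. The null limit then rests only on the law of large numbers, the central limit theorem for i.i.d.\ variables and Slutsky's theorem.

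The devices we use have precedents. The explicit weights in Lemma \ref{lem:det} are those of the Euclidean likelihood of Owen (\cite{Owen1991}), who also treated the equality of several ordinary means. The lower bound is the easy half of the convex duality for EL (\cite{Owen2001}). Peng and Schick (\cite{Peng2013}) obtained deterministic bounds for one-sample EL by controlling the multiplier, while Duchi, Glynn and Namkoong (\cite{Duchi2021}) argued directly with the weights. Closest to our argument is Lemma 1 of Namkoong (\cite{Namkoong2026}), which uses the same linear weights and convexity to get a quadratic approximation for one array of scores. Lemma \ref{lem:det} is an explicit two-sample form of this idea. The conclusions of Lemma \ref{lem:pv} are classical (\cite{Hoeffding1948,Arvesen1969,Jing2009}), and Peng and Tan (\cite{Peng2018}) justified JEL by comparing pseudo-values with their projections, as we do. Our contribution is to combine these ideas so that the profiling in \cite{Sang2019} needs no separate analysis.

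Section 2 recalls the test and states the theorems, Section 3 summarizes, and the Appendix contains the proofs. The statistic is unchanged, so we refer to \cite{Sang2019} for simulations.

\section{Methodology}

Let $\bi X_1,\dots,\bi X_n$ be i.i.d.\ from a fixed distribution $F$. Split the indices into $I_1=\{1,\dots,n_1\}$ and $I_2=\{n_1+1,\dots,n\}$, of sizes $n_1,n_2\ge3$. With $h_1(\bi x,\bi y)=\|\bi x+\bi y\|$ and $h_2(\bi x,\bi y)=\|\bi x-\bi y\|$, put
\[
U_k=\binom{n_k}{2}^{-1}\sum_{\substack{j,r\in I_k\\ j<r}}h_k(\bi X_j,\bi X_r),\qquad k=1,2.
\]
For $i\in I_k$, let $U_k^{(-i)}$ be the same $U$-statistic computed from $I_k\setminus\{i\}$, and define the pseudo-value
\[
\hat V_i=n_kU_k-(n_k-1)U_k^{(-i)} .
\]
The $U_k^{(-i)}$ average to $U_k$ over $I_k$, and hence so do the $\hat V_i$.

The JEL of \cite{Sang2019} maximizes the product of all probabilities, with one probability vector on each part, subject to the two weighted means of the pseudo-values having a common value $\theta$. Since $\theta$ is free, the constraint only says that these means agree. Write the probabilities as $w_i/n_k$, $i\in I_k$, and call $\bi w\in(0,\infty)^n$ \emph{feasible} if
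\begin{equation}\label{feas}
\sum_{i\in I_1}w_i=n_1,\qquad \sum_{i\in I_2}w_i=n_2,\qquad
\frac1{n_1}\sum_{i\in I_1}w_i\hat V_i=\frac1{n_2}\sum_{i\in I_2}w_i\hat V_i .
\end{equation}
The jackknife empirical log-likelihood ratio is then
\begin{equation}\label{defl}
l=\inf\Big\{-2\sum_{i=1}^n\log w_i:\ \bi w\text{ feasible}\Big\},\qquad \inf\emptyset=\infty .
\end{equation}
We compare it with the square of the studentized difference
\[
T=\frac{U_1-U_2}{s},\qquad\text{where}\quad s^2=\sum_{k=1}^2\frac1{n_k^2}\sum_{i\in I_k}(\hat V_i-U_k)^2 ,
\]
and $T=0$ if $s=0$.

Let $\theta_k=\E h_k(\bi X,\bi X')$, $g_k(\bi x)=\E h_k(\bi x,\bi X)-\theta_k$ and $\sigma_{g_k}^2=\mathrm{var}\,g_k(\bi X)$. The conditions of \cite{Sang2019} are
\begin{itemize}
\item \textbf{C1.} $0<\sigma_{g_k}<\infty$ for $k=1,2$;
\item \textbf{C2.} $n_k/n\to\alpha_k>0$ for $k=1,2$.
\end{itemize}
As there, \textbf{C1} includes $\E\|\bi X\|<\infty$, without which $g_k$ is undefined. Of \textbf{C2} we use only the consequence $\min(n_1,n_2)\to\infty$. The following statement therefore contains Theorem 2.1 of \cite{Sang2019}.

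\begin{theorem}\label{wilks}
Suppose that $H_0$ and \textbf{C1} hold. As $\min(n_1,n_2)\to\infty$,
\[
l=T^2+o_P(1)\qquad\text{and}\qquad l\tod\chi^2_1 .
\]
\end{theorem}

Hence the test that rejects when $l$ exceeds the quantile $\chi^2_{1,1-\alpha}$ has asymptotic level $\alpha\in(0,1)$. The same two lemmas also give its consistency, which is Theorem 2.2 of \cite{Sang2019}.

\begin{theorem}\label{consistency}
Suppose that $F$ satisfies \textbf{C1} but not $H_0$. As $\min(n_1,n_2)\to\infty$,
\[
P(l>\chi^2_{1,1-\alpha})\to1 .
\]
\end{theorem}

\begin{remark}\label{rem:root}
In \cite{Sang2019} the optimum (\ref{defl}) is computed from a root of the Lagrange equations. A root giving positive weights exists whenever $l<\infty$, and every such root yields the value (\ref{defl}). Our proofs do not use this standard fact, but we verify it at the end of the Appendix.
\end{remark}

\section{Conclusion}

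Once the common mean is eliminated, the JEL problem for diagonal symmetry has linear constraints. Its value lies between two explicit sums of logarithms that agree to second order. Under \textbf{C1}, this gives the chi-square null limit, and the lower bound alone gives consistency, whenever both parts of the sample grow. The center of symmetry is assumed known throughout.

\section{Appendix}

When $s>0$, define
\[
c_i=\frac{\hat V_i-U_1}{n_1s}\quad(i\in I_1),\qquad
c_i=-\frac{\hat V_i-U_2}{n_2s}\quad(i\in I_2),\qquad \mu=\max_{1\le i\le n}|c_i| .
\]
The $c_i$ sum to zero over each $I_k$, and $\sum_ic_i^2=1$. In particular $\mu\le1$.

\begin{lemma}\label{lem:det}
For any data with $s>0$:
\begin{itemize}
\item[(a)] if $\mu|T|\le1/2$, then $|l-T^2|\le2\mu|T|^3$;
\item[(b)] $l\ge|T|-1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\mu|t|\le1/2$, put $\phi(t)=2\sum_i\log(1+tc_i)$. Since $|2\log(1+x)-2x+x^2|\le2|x|^3$ for $|x|\le1/2$,
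\begin{equation}\label{taylor}
|\phi(t)+t^2|\le2\mu|t|^3 .
\end{equation}
Given the first two constraints in (\ref{feas}), the third is equivalent to $\sum_ic_iw_i=-T$. So for every feasible $\bi w$, the inequality $\log x\le x-1$ gives
\[
\sum_i\log\{w_i(1+tc_i)\}\le\sum_iw_i(1+tc_i)-n=-tT .
\]
It follows that
\begin{equation}\label{lower}
l\ge2tT+\phi(t).
\end{equation}
If $\mu|T|\le1/2$, we may take $t=T$. Moreover the weights $w_i=1-Tc_i$ are then feasible: they are positive, sum to $n_k$ over $I_k$, and satisfy $\sum_ic_iw_i=-T$. Therefore
\[
2T^2+\phi(T)\le l\le-\phi(-T),
\]
and (\ref{taylor}) gives (a). For (b), take $t=\pm1/2$, with $tT\ge0$, in (\ref{lower}) and (\ref{taylor}).
\end{proof}

Let $\bi y_k=n_k^{-1/2}(\hat V_i-U_k)_{i\in I_k}\in\mathbb R^{n_k}$, and write $\|\cdot\|_\infty$ for the maximum norm.

\begin{lemma}\label{lem:pv}
Under \textbf{C1}, for $k=1,2$ and as $n_k\to\infty$,
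\[
\sqrt{n_k}\,(U_k-\theta_k)\tod N(0,4\sigma_{g_k}^2),\qquad
\|\bi y_k\|\topr2\sigma_{g_k},\qquad \|\bi y_k\|_\infty\topr0 .
\]
\end{lemma}

\begin{proof}
Drop the subscript $k$ and label the part $1,\dots,m$. The triangle inequality gives $\|\bi x\|\le g(\bi x)+\theta+\E\|\bi X\|$, so $\E\|\bi X\|^2<\infty$ by \textbf{C1}. Hence the variables
\[
\psi_{jr}=h(\bi X_j,\bi X_r)-\theta-g(\bi X_j)-g(\bi X_r),\qquad j\ne r,
\]
have a finite second moment $\tau^2$. Each has mean zero given either of its arguments, so those belonging to different pairs $\{j,r\}$ are orthogonal. In the identity
\begin{equation}\label{hoeff}
U=\theta+\frac2m\sum_jg(\bi X_j)+\binom m2^{-1}\sum_{j<r}\psi_{jr},
\end{equation}
the last term thus has second moment $\tau^2/\binom m2=O(m^{-2})$. The first claim now follows from the central limit theorem.

Applying (\ref{hoeff}) to both $U$ and $U^{(-i)}$ gives $\hat V_i=\theta+2g(\bi X_i)+R_i$, where
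\[
R_i=\frac2{m-1}\sum_{j\ne i}\psi_{ij}-\binom{m-1}2^{-1}\sum_{\substack{j<r\\ j,r\ne i}}\psi_{jr},
\qquad
\E R_i^2=\frac{4\tau^2}{m-1}+\binom{m-1}2^{-1}\tau^2\to0 .
\]
So the vector $\bi z=m^{-1/2}\big(2g(\bi X_i)\big)_{i\le m}$ satisfies
\[
\|\bi y-\bi z\|_\infty\le\|\bi y-\bi z\|\le\Big(\frac1m\sum_iR_i^2\Big)^{1/2}+|U-\theta|\topr0 .
\]
It remains to prove the other two claims for $\bi z$. The law of large numbers gives $\|\bi z\|\topr2\sigma_g$. For $\varepsilon>0$, the union bound and dominated convergence give
\[
P(\|\bi z\|_\infty>2\varepsilon)\le mP\big(g(\bi X)^2>\varepsilon^2m\big)
\le\varepsilon^{-2}\,\E\big[g(\bi X)^2\,\mathbf 1\{g(\bi X)^2>\varepsilon^2m\}\big]\to0 ,
\]
as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wilks}]
Under $H_0$ we have $\E\|\bi x+\bi X\|=\E\|\bi x-\bi X\|$ for all $\bi x$, so $\theta_1=\theta_2$ and $\sigma_{g_1}=\sigma_{g_2}=:\sigma$. Put $v^2=4\sigma^2(1/n_1+1/n_2)$. Since $s^2=\|\bi y_1\|^2/n_1+\|\bi y_2\|^2/n_2$, Lemma \ref{lem:pv} gives $s/v\topr1$. With probability tending to one both $\bi y_k$ are nonzero, and then
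\[
\mu\le\max_{k=1,2}\frac{\|\bi y_k\|_\infty}{\|\bi y_k\|}\topr0 .
\]
Next,
\[
\frac{U_1-U_2}{v}=\beta_1Z_1-\beta_2Z_2,\qquad
Z_k=\frac{\sqrt{n_k}\,(U_k-\theta_k)}{2\sigma},\qquad
\beta_1=\sqrt{\frac{n_2}n},\quad\beta_2=\sqrt{\frac{n_1}n}.
\]
The $Z_k$ are independent and asymptotically standard normal, and $\beta_1^2+\beta_2^2=1$. The left side therefore tends to $N(0,1)$ if $(\beta_1,\beta_2)$ converges, as it does under \textbf{C2}. The same limit holds in general, because every subsequence has a further subsequence along which $(\beta_1,\beta_2)$ converges.

Thus $T\tod N(0,1)$, and both $\mu|T|$ and $\mu|T|^3$ are $o_P(1)$. Lemma \ref{lem:det}(a) yields $l=T^2+o_P(1)\tod\chi_1^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{consistency}]
By Lemma \ref{lem:pv}, $P(s>0)\to1$, $s\topr0$ and $U_1-U_2\topr\theta_1-\theta_2$. The last limit is nonzero by (\ref{SM}). Hence $|T|\topr\infty$, and $l\topr\infty$ by Lemma \ref{lem:det}(b).
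\end{proof}

\begin{proof}[Verification of Remark \ref{rem:root}]
With $w_i=\{1+\lambda_k(\hat V_i-\theta)\}^{-1}$ for $i\in I_k$, the equations of \cite{Sang2019} for $(\lambda_1,\lambda_2,\theta)$ are
\begin{equation}\label{lagr}
\sum_{i\in I_k}w_i(\hat V_i-\theta)=0\quad(k=1,2),\qquad
\sum_{k=1}^2\lambda_k\sum_{i\in I_k}w_i=0,
\end{equation}
and the statistic is evaluated as $-2\sum_i\log w_i$. Take a root with all $w_i>0$. Summing $w_i\{1+\lambda_k(\hat V_i-\theta)\}=1$ over $I_k$ gives $\sum_{i\in I_k}w_i=n_k$. So $\bi w$ is feasible and $n_1\lambda_1+n_2\lambda_2=0$. If $\bi w'$ is feasible with common mean $\theta'$, then
\[
\sum_i\log\frac{w_i'}{w_i}\le\sum_i\frac{w_i'}{w_i}-n=(n_1\lambda_1+n_2\lambda_2)(\theta'-\theta)=0 .
\]
Thus $\bi w$ attains (\ref{defl}).

Conversely, let $l<\infty$. By compactness, $\prod_iw_i$ attains its maximum over the nonnegative solutions of (\ref{feas}), and the maximizer is positive. Let $\theta$ be its common mean. The multiplier rule for the linear constraints (\ref{feas}) gives $1/w_i=\gamma_k+\lambda_k(\hat V_i-\theta)$ on $I_k$, with $n_1\lambda_1+n_2\lambda_2=0$. Multiplying by $w_i$ and summing over $I_k$ shows that $\gamma_k=1$, so (\ref{lagr}) holds.
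\end{proof}

\end{document}
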